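\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf A sharp threshold for robust allocation by a common bias in nonlinear opinion dynamics on random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines limits on dividing a large group between two tasks with one common bias $b$ in competitive nonlinear opinion dynamics (NOD), with $\tanh$ saturation and fixed coupling weights. Paine, Bizyaeva and Benjamin proposed this method for attention levels $u$ at which one opinion mode is unstable. On Erd\H{o}s--R\'enyi networks with $N\to\infty$ agents and mean degree $\kappa\log N$, $\kappa>1$, we prove that this regime has a sharp threshold at $\kappa_*=1/(2\log 2-1)\approx2.59$. For $\kappa\ge\kappa_*$, every allocation can be approximated on a fixed interval of values of $b/u$. For $\kappa<\kappa_*$, an explicit band of allocations is missed by all equilibria with $|b|/u\ge N^{-1/2+\epsilon}$. As $\kappa\downarrow1$, the band extends from about $20\%$ to $80\%$. We find the exact growth exponent of the number of unstable modes needed to reach a target in the band robustly. On Watts--Strogatz and Barab\'asi--Albert networks with fixed parameters and one unstable mode, a relative bias of $N^{-\nu\log\log N}$, for some $\nu>0$, already makes the group almost unanimous.
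\end{abstract}

\section{INTRODUCTION}

In this paper we ask which allocations of a large group between two tasks can be produced by a scalar bias in nonlinear opinion dynamics (NOD) \cite{NOD}. Paine, Bizyaeva and Benjamin \cite{PBB} place the network just beyond its dissensus bifurcation, so that exactly one mode is unstable, and adapt a bias shared by all agents. They analyze a linearized model under assumptions on the least eigenvector of the graph, and conjecture that in the nonlinear model the allocation is monotone in the bias. They report simulations on Erd\H{o}s--R\'enyi, Watts--Strogatz and Barab\'asi--Albert networks, and propose the method for populations of any size.

Their assumptions need not hold on a random network. For example, they require an eigenvector orthogonal to the all-ones vector, and almost no graph has one \cite{OT}. This raises two questions. First, how does the nonlinear system respond to the bias on these three network models? Second, can every allocation be reached without extremely fine tuning of the bias?

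We show that the answer depends on the hubs of the network. The attention level is set by the least eigenvalues, and in a sparse graph these belong to a few agents of high degree. The rest of the group then stays well below its own bifurcation point, and a large majority follows the sign of even a very small bias.

Other NOD allocation methods use signed edges \cite{Switch} or address spatial tasks \cite{TPB}. For large random networks, Xing, Bizyaeva and Johansson \cite{XBJ} approximate cooperative NOD by a graphon model and leave antagonistic interactions for future work. The local unfolding of the graphon bifurcation by a small input is studied in \cite{Graphon}. In our setting the allocation is decided by fluctuations of the adjacency matrix, which a graphon limit averages out.

The constant $\kappa_*$ is known as the threshold for outlying eigenvalues, by work of Tikhomirov and Youssef \cite{TY} and of Alt, Ducatez and Knowles \cite{ADK1,ADK2}, and we rely on their spectral results. The idea that a localized instability leaves most of a network subcritical appears in the study of epidemics \cite{GDOM}. Gaussian limits for the coordinates of solutions of random equations go back to \cite{GH}; see \cite{Hachem} for sparse Lotka--Volterra systems. Here we must also handle an unstable origin, multiple equilibria, and a bias that may vanish polynomially with the size of the group.

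Our contributions are the following. All are asymptotic in the number of agents $N$, with $\tanh$ saturation and fixed coupling weights. First, we derive the response curve on Erd\H{o}s--R\'enyi networks above the connectivity threshold, for attention up to the point where the bulk of the spectrum becomes unstable and for bias outside a window around zero (Theorem \ref{th:law}). Second, we show that with one unstable mode a band of allocations fails to be robustly reachable exactly when the mean degree is asymptotically $\kappa\log N$ with $\kappa<\kappa_*$, and we compute the band (Theorem \ref{th:threshold}). Third, we prove that entering the band robustly takes polynomially many unstable modes, with a sharp exponent (Theorem \ref{th:modes}). Fourth, on the other two network models, with attention at most a constant multiple of the range in \cite{PBB}, we show that intermediate allocations need a superpolynomially small bias (Theorem \ref{th:sparse}).

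Section \ref{sec:prelim} gives notation and the spectral results we use. Section \ref{sec:model} states the model. Section \ref{sec:main} contains the theorems and proofs. Section \ref{sec:app} evaluates the bounds and applies them to the division of labor game, and Section \ref{sec:conc} concludes.

\section{MATHEMATICAL NOTATION AND PRELIMINARIES}\label{sec:prelim}

The network is a simple undirected graph on $N$ agents with adjacency matrix $A$ and eigenvalues $\lambda_1\le\lambda_2\le\cdots$. We write $\bm1$ for the all-ones vector, $\mathcal I$ for the identity, and $\|\cdot\|$ for the operator norm. For $\bm w\in\mathbb R^N$, let $\bar w$ be its mean and $\|\bm w\|_N=\|\bm w\|_2/\sqrt N$. Scalar functions act entrywise. The standard normal distribution function is $\Phi$. An event holds \emph{with high probability} (whp) if its probability tends to one as $N\to\infty$.

\subsection{Erd\H{o}s--R\'enyi Networks}

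\begin{assumption}\label{as:ER}
Edges are present independently with probability $p\le1/2$, and $D=Np$ satisfies $D/\log N\to\kappa\in(1,\infty]$.
\end{assumption}

Such a graph is connected whp. Put $\sigma^2=Np(1-p)$ and $H=(A-\mathbb EA)/\sigma$. For $t\ge2$ define the increasing functions
\begin{equation}
\Lambda(t)=\frac{t}{\sqrt{t-1}},\qquad h(t)=t\log t-t+1,
\end{equation}
and let $\kappa_*=1/h(2)$. If $\kappa<\kappa_*$, let $\rho\in(2,e)$ solve $\kappa h(\rho)=1$. Otherwise let $\rho=2$.

\begin{proposition}[\cite{TY,ADK1,ADK2,BBK}]\label{pr:spec}
Under Assumption \ref{as:ER}, each of the following holds whp.
\begin{enumerate}
\item[i.] The numbers $\|H\|$, $-\lambda_1/\sigma$ and $-\lambda_2/\sigma$ all equal $\Lambda(\rho)+o(1)$. In particular $\|H\|\le3$.
\item[ii.] For fixed $t\in(2,\rho)$, the matrix $A$ has $N^{1-\kappa h(t)+o(1)}$ eigenvalues below $-\Lambda(t)\sigma$.
\item[iii.] Suppose $\kappa\le\kappa_*$. There is an orthonormal family $\bm v_{i,\pm}$, indexed by signs and by the vertices of degree at least $(2+o(1))D$, with $\bm v_{i,\pm}$ supported within distance $O(\sqrt{\log N})$ of $i$, such that
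\[
\Big\|H-H'-\sum_{i,\pm}\pm\Lambda\big(\tfrac{\deg(i)}D\big)\bm v_{i,\pm}\bm v_{i,\pm}^T\Big\|=o(1).
\]
Here $H'$ is symmetric, annihilates every $\bm v_{i,\pm}$, and has norm at most $2+o(1)$.
\end{enumerate}
\end{proposition}

Statement i is from \cite{TY,ADK1}, together with \cite{BBK} and the semicircle law for denser graphs. Statement ii follows from Theorem 1.7 and Lemma A.12 of \cite{ADK2}. Statement iii is the block diagonal approximation given by Lemmas 3.8 and 3.11 and Proposition 3.12 of \cite{ADK2}. We use it in the following form.

\begin{corollary}\label{co:hubs}
Under Assumption \ref{as:ER}, fix $t>2$. Whp there is a set $V$ such that
\[
|\bm w^TH\bm w|\le(\Lambda(t)+o(1))\|\bm w\|_2^2
\]
for all $\bm w$ vanishing on $V$. If $\kappa>\kappa_*$ then $V$ is empty, and otherwise $|V|\le N^{1-\kappa h(t)+o(1)}$.
\end{corollary}

\begin{proof}
For $\kappa>\kappa_*$ use statement i. Otherwise let $V$ be the union of the supports of the $\bm v_{i,\pm}$ with $\deg(i)\ge tD$. The inequality follows from statement iii. The Chernoff bound gives $\mathbb P(\deg(i)\ge tD)\le e^{-Dh(t)}$. Hence whp there are at most $N^{1-\kappa h(t)+o(1)}$ such vertices, and all degrees are below $3D$. Each support then has at most $(3D)^{O(\sqrt{\log N})}=N^{o(1)}$ elements.
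\end{proof}

\subsection{Small-World and Preferential Attachment Networks}\label{sec:sparsemodels}

Fix an integer $k\ge1$. The \emph{Watts--Strogatz} network \cite{WS} starts from the arcs $i\to i+j \pmod N$, $1\le j\le k$. Independently, with fixed probability $q\in(0,1]$, the head of each arc is replaced by a uniformly random vertex.

For the \emph{Barab\'asi--Albert} network we use the model of \cite{BR}. At step $n$ a new vertex sends one arc to an earlier vertex $j$ with probability $\deg(j)/(2n-1)$, or to itself with probability $1/(2n-1)$. After $kN$ steps, consecutive blocks of $k$ vertices are identified.

In both models we then discard directions, loops and multiplicities. The resulting graph has an orientation in which all out-degrees are at most $k$.

\section{BACKGROUND: OPINION DYNAMICS AND ALLOCATION}\label{sec:model}

The model of \cite{PBB}, with the saturation used in its simulations, is
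\begin{equation}\label{eq:nod}
\dot{\bm x}=-d\bm x+u\tanh\big((\alpha\mathcal I+\gamma A)\bm x\big)+b\bm1 .
\end{equation}
We fix $d>0$, $\gamma<0$ and $\alpha\in\mathbb R$. The attention $u>0$ and the bias $b$ may depend on $N$ and on the graph. Agent $i$ takes the first task if $x_i\ge0$ and the second otherwise. The \emph{allocation} $y$ is the fraction on the first task.

The unbiased system has Jacobian $J=-d\mathcal I+u(\alpha\mathcal I+\gamma A)$ at the origin. Let $n_+(u)$ be the number of its positive eigenvalues, or \emph{unstable modes}. The regime analyzed in \cite{PBB} is
\begin{equation}
u^*=\frac d{\alpha+\gamma\lambda_1}<u<u_{\lambda_2}=\frac d{\alpha+\gamma\lambda_2},
\end{equation}
in which $n_+(u)=1$.

Multiplying the state by $d/u$ does not change the allocation. After this rescaling, which we keep throughout, the equilibria solve
\begin{equation}\label{eq:eq}
\bm x=\tanh(W\bm x)+\beta\bm1,\qquad W=a\mathcal I-cA,
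\end{equation}
where $\beta=b/u$, $a=u\alpha/d$ and $c=u|\gamma|/d$. Equilibria exist by Brouwer's theorem. If $|\beta|\ge1$, every $x_i$ has the sign of $\beta$. The equation is invariant under $(\bm x,\beta)\mapsto(-\bm x,-\beta)$, and our estimates hold whether zero opinions are counted with the first task or the second. In proofs we may therefore assume $0<\beta<1$.

\section{MAIN RESULTS: LIMITS OF ALLOCATION BY A COMMON BIAS}\label{sec:main}

We first state the control goal and prove two lemmas. We then derive the response curve and its consequences, and finally treat the two networks of bounded mean degree.

\subsection{Goal of Robust Allocation}

\begin{definition}[Robust Reachability]
Given a choice of $u$ for each graph, a target $y^*\in[0,1]$ is \emph{robustly reachable} if for every $\epsilon>0$ there is an interval $B$ of positive length, independent of $N$, such that whp every equilibrium with $\beta\in B$ has $|y-y^*|\le\epsilon$.
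\end{definition}

Our lower bounds are stronger than the failure of this property. They hold simultaneously for all equilibria, stable or not, and all biases outside a shrinking window. They therefore apply to a controller that knows the graph and can select the equilibrium.

\subsection{Equilibria and Trial Vectors}

For $\bm w\in(\beta-1,\beta+1)^N$ define the residual
\[
\bm\Gamma(\bm w)=\artanh(\bm w-\beta\bm1)-W\bm w .
\]
Its zeros are the equilibria. For $0\le r<1$ let
\[
\ell(r)=\max\{1+r^2/4,\ \tfrac12\artanh r\}.
\]
The first lemma treats the opinions of the hubs as an arbitrary bounded disturbance.

\begin{lemma}\label{le:compare}
Let $r\le|w_i-\beta|<1$ for all $i$. Suppose that $\mu<\ell(r)$ and that $\bm e^TW\bm e\le\mu\|\bm e\|_2^2$ for all $\bm e$ vanishing on a set $V$. Let $P$ set the coordinates in $V$ to zero. Then every equilibrium satisfies
\[
\|P(\bm x-\bm w)\|_N\le\frac{\|\bm\Gamma(\bm w)\|_N+2\|W\|\sqrt{|V|/N}}{\ell(r)-\mu}.
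\]
\end{lemma}

\begin{proof}
Every secant of $\artanh$ between points $s,s'$ with $|s|\ge r$ has slope at least $\ell(r)$. Indeed, $\artanh'(v)\ge1+v^2$, so the slope is at least
\[
1+(s^2+ss'+s'^2)/3\ge1+s^2/4 .
\]
For the second bound take $s>0$. If $s'\le0$, the slope is at least $\frac12\artanh s$. If $s'>0$, convexity bounds it below by $(\artanh s)/s$.

Put $\bm e=P(\bm x-\bm w)$ and $\bm e'=\bm x-\bm w-\bm e$, so that $\|\bm e'\|_2\le2\sqrt{|V|}$. Then
\begin{align*}
-\bm e^T\bm\Gamma(\bm w)&=\bm e^T\big(\bm\Gamma(\bm x)-\bm\Gamma(\bm w)\big)\\
&\ge(\ell(r)-\mu)\|\bm e\|_2^2-\|W\|\|\bm e\|_2\|\bm e'\|_2 .
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The second lemma supplies the trial vector. It uses the standard moment method for sums over paths, as in the analysis of message passing algorithms \cite{BLM}. We include the proof because the graph may be sparse.

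\begin{lemma}\label{le:trial}
Under Assumption \ref{as:ER}, fix $[m_1,m_2]\subset(0,1)$ and $\zeta\in(0,1/2)$. There is a constant $L$ such that whp, for every $m\in[m_1,m_2]$, some vector $\bm\psi$ has the following properties:
\begin{enumerate}
\item[i.] $\|\bm\psi\|_\infty\le L$ and $|\bar\psi-1|\le\zeta$;
\item[ii.] $\|(m+m^{-1})\bm\psi+H\bm\psi-m^{-1}\bm1\|_N\le\zeta$;
\item[iii.] the empirical distribution function of its entries is uniformly within $\zeta$ of that of the normal law with mean $1$ and variance $m^2/(1-m^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $H$ has zero diagonal. Its entries above the diagonal are independent and centered, with variance $1/N$ and $\mathbb E|H_{il}|^n\le\sigma^{2-n}/N$ for $n\ge2$. Put $\bm\xi^{(-1)}=\bm0$, $\bm\xi^{(0)}=\bm1$ and
\[
\xi^{(j)}_i=\sum H_{ii_1}H_{i_1i_2}\cdots H_{i_{j-1}i_j},
\]
where $i,i_1,\dots,i_j$ are distinct.

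\emph{1) Gaussian limit.} Expand a fixed mixed moment of the variables $\xi^{(j)}_1,\xi^{(j)}_2$, $j\ge1$, as a sum over tuples of paths. A tuple contributes only if each of its edges is used at least twice. Consider the tuples of one shape, with total length $n$, with $e$ distinct edges, and with $v$ vertices other than $1$ and $2$. Together they contribute $O(N^{v-e}\sigma^{2e-n})$.

Every component of the union contains $1$ or $2$, so $v\le e$. Since $\sigma\to\infty$, only shapes with $v=e$ and $n=2e$ survive. Their union is a forest in which $1$ and $2$ are not connected, and each edge is used exactly twice. Two paths that share an edge then share their first edge. Thus the paths split into pairs, different pairs are disjoint away from the roots, and the two paths of a pair coincide. Each such pairing contributes $1+o(1)$. These are the moments of independent standard normal variables.

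\emph{2) Recurrence.} For fixed $j\ge0$ we claim that
\begin{equation}\label{eq:rec}
\mathbb E\|H\bm\xi^{(j)}-\bm\xi^{(j+1)}-\bm\xi^{(j-1)}\|_N^2\to0 .
\end{equation}
The case $j=0$ is an identity. For $j\ge1$, $(H\bm\xi^{(j)})_i$ is a sum over sequences $i,i_1,\dots,i_{j+1}$ whose last $j+1$ entries are distinct. Those that do not revisit $i$ give $\xi_i^{(j+1)}$. Those with $i_2=i$ give
\[
\Big(1-\frac jN\Big)\xi_i^{(j-1)}+\sum_\pi\sum_{l\notin\pi}H_\pi\Big(H_{il}^2-\frac1N\Big),
\]
where $\pi$ runs over paths of length $j-1$ from $i$, and $H_\pi$ is the product along $\pi$. Terms of the double sum with different edge sets are uncorrelated, and each edge set occurs a bounded number of times. Its second moment is therefore $O(\sigma^{-2})$. The remaining $O(N^j)$ sequences each have $j+1$ distinct edges. For the same reason their sum has second moment $O(1/N)$. This proves \eqref{eq:rec}.

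\emph{3) One value of $m$.} Let $\bm\phi=\sum_{j=0}^K(-m)^j\bm\xi^{(j)}$. By \eqref{eq:rec},
\[
(m+m^{-1})\bm\phi+H\bm\phi-m^{-1}\bm1
\]
equals $(-m)^K(\bm\xi^{(K+1)}+m\bm\xi^{(K)})$, up to an error whose $\|\cdot\|_N$ norm tends to zero in probability. By step 1, exchangeability and Chebyshev's inequality, $\|\bm\xi^{(j)}\|_N\to1$ in probability. In the same way, every empirical moment of $\bm\phi$ converges in probability to the corresponding moment of the normal law with mean $1$ and variance $\sum_{j=1}^Km^{2j}$. Hence the empirical distribution function converges uniformly in probability.

Choose $K$ large, and let $\bm\psi$ be $\bm\phi$ clipped to $[-L,L]$. Then $\|\bm\psi-\bm\phi\|_N^2\le L^{-2}N^{-1}\sum_i\phi_i^4$, and the fraction of clipped entries is at most $L^{-2}\|\bm\phi\|_N^2$. Since $\|H\|\le3$, a large constant $L$ gives i--iii whp with $\zeta/2$ in place of $\zeta$.

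\emph{4) Uniformity.} Whp $\|\bm\psi\|_N^2\le2/(1-m_2^2)$. The same vector therefore satisfies i--iii for all parameters within a distance of $m$ that depends only on $\zeta,m_1,m_2$. Finitely many values of $m$ suffice.
\end{proof}

\subsection{The Response Curve}

On an Erd\H{o}s--R\'enyi network we measure attention by
\[
\theta=c\sigma=u|\gamma|\sigma/d .
\]
The bulk of the spectrum becomes unstable at $\theta=1/2$. For $0<|\beta|<1$ and $\theta(1-\beta^2)\le1/2$, define
\begin{equation}\label{eq:F}
F(\theta,\beta)=\Phi\big(\sgn(\beta)z\big),\quad\Lambda(2+z^2)=\frac1{\theta(1-\beta^2)},
\end{equation}
with $z\ge0$. Set $F=1$ for $\beta\ge1$ and $F=0$ for $\beta\le-1$.

\begin{theorem}[Response to a Common Bias]\label{th:law}
Under Assumption \ref{as:ER}, fix $\epsilon\in(0,1)$ and one of the following:
\begin{enumerate}
\item[a.] $t=2$ and $\beta_N=\epsilon$;
\item[b.] $t>2$ and $\beta_N=N^{-\tau}$, where $0<\tau<\kappa h(t)/2$.
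\end{enumerate}
There is $\delta>0$ such that whp, for all $0<\theta\le1/\Lambda(t)+\delta$ and all $|\beta|\ge\beta_N$, every equilibrium satisfies $|y-F(\theta,\beta)|\le\epsilon$.
\end{theorem}

\begin{proof}
All estimates below are uniform in $\theta$, $\beta$ and the equilibrium. Put $a'=a+cp=o(\theta)$ and $g=cpN\in[\theta\sigma,2\theta\sigma]$. Then
\begin{align}
W&=a'\mathcal I-\theta H-(g/N)\bm1\bm1^T,\label{eq:W}\\
\bm\Gamma(\bm w)&=\artanh(\bm w-\beta\bm1)-a'\bm w+\theta H\bm w+g\bar w\bm1 .\label{eq:Gamma}
\end{align}
The last term of \eqref{eq:W} is negative semidefinite, so it can be dropped when choosing $\mu$ in Lemma \ref{le:compare}.

\emph{1) Constants.} In case a, put $\ell_0=1+\epsilon^2/16$ and take $t'>2$ close to $2$. In case b, put $\ell_0=1$ and take $t'\in(2,t)$ with $2\tau<\kappa h(t')$. In both cases we can choose $\delta\in(0,1/2)$ and $c_0>0$ with
\begin{equation}\label{eq:margin}
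\big(1/\Lambda(t)+\delta\big)\Lambda(t')\le\ell_0-2c_0 .
\end{equation}
Thus $\theta\le1$. Since $\ell_0\le1+\beta^2/16$, we also have $\theta(1-\beta^2)\Lambda(t')<1$. So $F$ is defined, and $z^2>t'-2$.

Let $V$ be the set of Corollary \ref{co:hubs} for $t'$. If $V$ is nonempty, then $\kappa<\infty$ and $\sigma\|W\|=O(\log N)$. In all cases $|V|=o(N)$ and
\begin{equation}\label{eq:boundary}
\|W\|\sqrt{|V|/N}=o(\beta_N/\sigma).
\end{equation}

\emph{2) Weak attention or strong bias.} Let $\eta>0$ be small, and suppose that $\theta\le\eta$ or $\beta\ge1-\eta$. Then $\theta(1-\beta^2)\le2\eta$, so $F\ge1-\epsilon$.

Let $s\in(0,\beta)$ solve $\artanh(\beta-s)=gs$. By \eqref{eq:Gamma}, $\|\bm\Gamma(s\bm1)\|_N\le4\theta s$. Apply Lemma \ref{le:compare} with an empty exceptional set and $\mu=4\theta$. If $\ell(\beta-s)>4\theta$, the fraction of agents with $x_i\le0$ is at most
\[
\Big(\frac{4\theta}{\ell(\beta-s)-4\theta}\Big)^2 .
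\]
This is small if $\theta\le\eta$. Otherwise $g\ge\eta\sigma\to\infty$, and $gs\le\artanh(1-s)$ forces $s\le\eta$ for large $N$. Then $\ell(\beta-s)\ge\frac12\artanh(1-2\eta)$, which is large. Fix $\eta$ so that the fraction is at most $\epsilon$ in both situations. Both $y$ and $F$ now lie in $[1-\epsilon,1]$.

\emph{3) The remaining range.} Suppose $\theta\ge\eta$ and $\beta_N\le\beta\le1-\eta$. Then $m=(1+z^2)^{-1/2}$ lies in a fixed compact subinterval of $(0,1)$, and
\begin{equation}\label{eq:m}
\theta(m+m^{-1})=\frac1{1-\beta^2},\qquad\frac{m^2}{1-m^2}=\frac1{z^2}.
\end{equation}
Take $\bm\psi$ from Lemma \ref{le:trial}, and put
\[
s=\frac{\artanh\beta}{\theta/m+g\bar\psi}.
\]
The ratio $s\sigma/\beta$ lies between two positive constants. In particular $\beta/2\le|s\psi_i-\beta|\le1-\eta/2$ for large $N$. Taylor's formula gives
\[
\artanh(s\psi_i-\beta)=-\artanh\beta+\frac{s\psi_i}{1-\beta^2}+O(s^2L^2).
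\]
Substituting in \eqref{eq:Gamma}, and using \eqref{eq:m} and the definition of $s$,
\[
\bm\Gamma(s\bm\psi)=s\theta\big((m+m^{-1})\bm\psi+H\bm\psi-m^{-1}\bm1\big)+o(s)
\]
entrywise. Hence $\|\bm\Gamma(s\bm\psi)\|_N\le s(\zeta+o(1))$.

\emph{4) Counting signs.} We have $\ell(\beta/2)\ge\ell_0$. By Corollary \ref{co:hubs} and \eqref{eq:margin}, Lemma \ref{le:compare} applies with $\mu=\ell_0-c_0$. With \eqref{eq:boundary} it gives, for large $N$,
\[
\|P(\bm x/s-\bm\psi)\|_N\le2\zeta/c_0 .
\]
So $|x_i/s-\psi_i|<\sqrt\zeta$ outside a fraction $4\zeta/c_0^2+o(1)$ of the agents. By Lemma \ref{le:trial} and \eqref{eq:m}, the fraction with $|\psi_i|\le\sqrt\zeta$ is $O(\sqrt\zeta)$, and the fraction with $\psi_i>0$ is within $\zeta$ of $\Phi(z)$. Thus $y=\Phi(z)+O(\sqrt\zeta)+o(1)$, with an implied constant independent of $\zeta$. Choose $\zeta$ small.
\end{proof}

The curve $F$ is nondecreasing in $\beta$. Thus, on these networks and in the stated range, the monotonicity conjectured in \cite{PBB} holds up to $o(N)$ agents, with no assumption on eigenvectors. The curve can, however, jump at zero.

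\subsection{A Sharp Threshold for Allocation}

Define
\begin{equation}
y_\kappa=\Phi\big(\sqrt{\rho-2}\big).
\end{equation}
The band $(1-y_\kappa,y_\kappa)$ is nonempty exactly when $\kappa<\kappa_*$.

\begin{theorem}[Allocation with One Unstable Mode]\label{th:threshold}
Suppose Assumption \ref{as:ER} holds.
\begin{enumerate}
\item[i.] Let $\kappa<\kappa_*$ and $\epsilon\in(0,1/2)$. Whp, for all $0<u\le u_{\lambda_2}$ and all $|b|\ge N^{-1/2+\epsilon}u$, every equilibrium puts a fraction at least $y_\kappa-\epsilon$ of the agents on the task favored by $b$.
\item[ii.] For any choice of $u\in[u^*,u_{\lambda_2}]$, a target is robustly reachable if and only if it lies outside $(1-y_\kappa,y_\kappa)$.
\end{enumerate}
In particular, for such a choice of $u$, all targets are robustly reachable if and only if $\kappa\ge\kappa_*$.
\end{theorem}

\begin{proof}
By Proposition \ref{pr:spec}, both $u^*$ and $u_{\lambda_2}$ correspond to $\theta=1/\Lambda(\rho)+o(1)$.

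For i, apply Theorem \ref{th:law}b with $t=\rho$, $\tau=1/2-\epsilon$ and accuracy $\epsilon/2$. This is allowed because $\kappa h(\rho)=1$. In \eqref{eq:F} we have $\Lambda(2+z^2)\ge1/\theta\ge\Lambda(\rho)-o(1)$, so $\Phi(z)\ge y_\kappa-o(1)$.

For ii, targets in the band are excluded by i. Outside the band, assume by symmetry that $y^*\ge y_\kappa$. The map $\beta\mapsto F(1/\Lambda(\rho),\beta)$ is a continuous bijection from $(0,1)$ to $(y_\kappa,1)$. Choose a compact interval $B\subset(0,1)$ of positive length on which it is within $\epsilon/3$ of $y^*$. Apply Theorem \ref{th:law}a with accuracy $\min\{\epsilon/3,\min B\}$, and use the continuity of $F$ in $\theta$.
\end{proof}

The band can be entered by raising the attention beyond $u_{\lambda_2}$. The next theorem determines how far from the one-mode regime this takes the system.

\begin{theorem}[Number of Unstable Modes Required]\label{th:modes}
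Suppose Assumption \ref{as:ER} holds with $\kappa<\kappa_*$. For $y^*\in(1-y_\kappa,y_\kappa)$ put
\[
\omega=1-\kappa h\big(2+\Phi^{-1}(y^*)^2\big)>0 .
\]
\begin{enumerate}
\item[i.] For each $\omega'\in(0,\omega)$ there is $\epsilon>0$ such that whp, whenever $n_+(u)\le N^{\omega'}$ and $|\beta|\ge N^{-(1-\omega)/2}$, every equilibrium has $|y-y^*|>\epsilon$.
\item[ii.] For each $\epsilon>0$ there are a constant $\theta$ and a fixed interval $B$ of positive length such that whp $n_+(u)\le N^\omega$ and every equilibrium with $\beta\in B$ has $|y-y^*|\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $y^*\ge1/2$, and let $t_*=2+\Phi^{-1}(y^*)^2\in[2,\rho)$. An eigenvalue $\lambda$ of $A$ gives an unstable mode exactly when
\begin{equation}\label{eq:unstable}
-\frac\lambda\sigma>\frac1\theta-\frac\alpha{|\gamma|\sigma}.
\end{equation}

For i, choose $t\in(t_*,\rho)$ with $1-\kappa h(t)>\omega'$. By \eqref{eq:unstable} and Proposition \ref{pr:spec}.ii, $n_+(u)\le N^{\omega'}$ implies $\theta\le1/\Lambda(t)+o(1)$. Apply Theorem \ref{th:law}b with $\tau=(1-\omega)/2=\kappa h(t_*)/2$. The favored task receives a fraction at least $\Phi(\sqrt{t-2})-o(1)$, and $\Phi(\sqrt{t-2})>y^*$.

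For ii, choose $t\in(t_*,\rho)$ with $\Phi(\sqrt{t-2})<y^*+\epsilon/2$, and set $\theta=1/\Lambda(t)$. Proposition \ref{pr:spec}.ii, applied at a point of $(t_*,t)$, gives $n_+(u)\le N^\omega$. On a compact interval $B$ of small positive biases, $F$ is within $\epsilon/2$ of $y^*$. Theorem \ref{th:law}a completes the proof.
\end{proof}

\begin{remark}
The choice $u=d/(2|\gamma|\sigma)$, that is $\theta=1/2$, closes the band for every $\kappa>1$. It also gives the bias in closed form. For $y^*\in(0,1)\setminus\{1/2\}$, set
\[
\frac bu=\sgn(z)\frac{\sqrt{1+z^2}-1}{\sqrt{2+z^2}},\qquad z=\Phi^{-1}(y^*).
\]
By Theorem \ref{th:law}a, whp every equilibrium has $y=y^*+o(1)$.
\end{remark}

\subsection{Networks of Bounded Mean Degree}

On the networks of Section \ref{sec:sparsemodels} the band becomes all of $(0,1)$, and the window of biases is much smaller. We first locate $\lambda_2$.

\begin{lemma}\label{le:orient}
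Suppose a graph has an orientation with out-degrees at most $k$.
\begin{enumerate}
\item[i.] If all vertices of a set $U$ have degree at most $T$, then $\|A_{UU}\|\le2\sqrt{kT}$.
\item[ii.] If $4k+2$ vertices have degree at least $\Delta$, and $\Delta$ is large enough in terms of $k$, then $\lambda_2\le-\sqrt\Delta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i, write $A_{UU}=C+C^T$, where $C$ has row sums at most $k$ and column sums at most $T$. Then $\|C\|\le\sqrt{kT}$.

For ii, call the $4k+2$ vertices hubs. Let $S_i$ be the set of in-neighbors of hub $i$ that are not hubs, so $|S_i|\ge\Delta-5k-1$. A vertex lies in at most $k$ of these sets. Hence, for each $i$, at most $2k$ other sets contain half or more of $S_i$. Since $2k(4k+2)<\binom{4k+2}2$, there are hubs $i,j$ such that neither of $S_i,S_j$ contains half of the other.

Discard the common elements and the out-neighbors of $i$ and $j$. We can then choose disjoint sets $S\subset S_i$ and $S'\subset S_j$ of size $n=\lceil\Delta/3\rceil$, with no edge between $j$ and $S$ or between $i$ and $S'$. Using indicator vectors, put $\bm f=\bm1_{\{i\}}-\bm1_S/\sqrt n$ and $\bm f'=\bm1_{\{j\}}-\bm1_{S'}/\sqrt n$. These are orthogonal with squared norm $2$. Any set of $l$ vertices spans at most $kl$ edges, so
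\[
\bm f^TA\bm f,\ \bm f'^TA\bm f'\le-2\sqrt n+2k,\quad|\bm f^TA\bm f'|\le2k+1 .
\]
The min-max principle gives $\lambda_2\le-\sqrt n+2k+1/2$.
\end{proof}

\begin{theorem}[Almost Unanimous Response]\label{th:sparse}
Consider either network of Section \ref{sec:sparsemodels}, and fix $M\ge1$. There is $\nu>0$ such that whp, for all
\[
0<u\le Mu_{\lambda_2},\qquad|b|\ge N^{-\nu\log\log N}u,
\]
every equilibrium puts all but $o(N)$ agents on the task favored by $b$.
\end{theorem}

\begin{proof}
\emph{1) Degrees.} In the Watts--Strogatz model, whp $(q+o(1))N$ of the arcs $i\to i+1$ are rewired. They have distinct tails and independent uniform heads. Split the vertices into $4k+2$ nearly equal groups. By the maximum load estimate for balls in bins \cite{RS}, each group whp contains a vertex that receives $(1+o(1))\log N/\log\log N$ of these arcs. So Lemma \ref{le:orient}.ii applies with $\Delta=\log N/(2\log\log N)$. Each degree is at most $2k$ plus a binomial variable of mean at most $k$, so $\mathbb E\sum_i\deg(i)^2=O(N)$.

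In the Barab\'asi--Albert multigraph, the $4k+2$ largest degrees are whp at least $\sqrt N/\log N$ \cite{FFF}. Multiplicities and numbers of loops are at most $k$, so we may take $\Delta=N^{2/5}$. The sum $Z_n$ of squared degrees after step $n$ satisfies $\mathbb EZ_{n+1}\le(1+1/n)\mathbb EZ_n+4$. Identifying blocks multiplies this sum by at most $k$. Hence $\mathbb E\sum_i\deg(i)^2=O(N\log N)$.

In both models it follows that whp
\[
c\le\hat c:=3M/\sqrt\Delta,\qquad|a|\le\hat a:=\hat c\,|\alpha/\gamma|,
\]
and $\hat c^2\sum_i\deg(i)^2=o(N)$.

\emph{2) Removing the hubs.} Let $T=\lfloor\delta\log N/\log\log N\rfloor$ in the first model and $T=N^{1/5}$ in the second. Let $V$ be the set of vertices of degree greater than $T$, and $U$ its complement. Then $|V|\le2kN/T=o(N)$. Put $Q=\hat a\mathcal I+\hat cA_{UU}$, which dominates $|W_{UU}|$ entrywise. By Lemma \ref{le:orient}.i, a small fixed $\delta$ gives $\|Q\|\le1/2$ in the first model. In the second, $\|Q\|=O(N^{-1/10})$.

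By contraction, $\bm w=\tanh(W_{UU}\bm w)+\beta\bm1$ has a unique solution in $\mathbb R^U$. It satisfies
\[
\|\bm w-\beta\bm1\|_2\le\tfrac12\|\bm w-\beta\bm1\|_2+\beta\|Q\bm1\|_2 .
\]
Since $\|Q\bm1\|_2=o(\sqrt N)$, all but $o(N)$ entries of $\bm w$ exceed $\beta/2$.

Any equilibrium has $|x_i|\le2$. As $\tanh$ is $1$-Lipschitz, $|\bm x_U-\bm w|\le Q|\bm x_U-\bm w|+2\hat cA_{UV}\bm1$ entrywise. Iterating,
\begin{equation}\label{eq:f}
|\bm x_U-\bm w|\le\bm f:=2\hat c\sum_{j\ge0}Q^jA_{UV}\bm1 .
\end{equation}
The vector $\bm f$ does not depend on $u$, $b$ or the equilibrium. It remains to find $\nu>0$ such that whp all but $o(N)$ of its entries are at most $N^{-2\nu\log\log N}$.

\emph{3) Barab\'asi--Albert networks.} Whp $\sum_i(1+\deg(i))^2\le N\log^2N$. By Cauchy--Schwarz, any set $S$ together with its neighbors has size at most $\sqrt{|S|N}\log N$. By induction, the fraction of vertices within distance $r$ of $V$ is at most $(|V|/N)^{2^{-r}}\log^2N$. This is $o(1)$ for $r=\lfloor\frac12\log_2\log N\rfloor$. At every other vertex the terms $j<r$ of \eqref{eq:f} vanish. There $f_i\le N\|Q\|^r=N^{-\Omega(\log\log N)}$.

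\emph{4) Watts--Strogatz networks.} The number $f_i/2$ is the total weight of the walks from $i$ that stop on first entering $V$, where a step has weight $\hat c$ and a pause has weight $\hat a$. Apply the usual loop erasure to each walk. The closed walks that can be erased at a vertex $l$ have total weight at most $((\mathcal I-Q)^{-1})_{ll}\le2$. Therefore
\begin{equation}\label{eq:paths}
f_i\le2\sum_{r\ge1}n_r(i)(2\hat c)^r,
\end{equation}
where $n_r(i)$ counts self-avoiding paths of length $r$ from $i$ to $V$.

Call a pair of vertices \emph{long} if it is not an edge of the initial ring lattice. A long pair can be created only by one of the $2k$ arcs whose tail lies in it, and different pairs need different arcs. So any $l$ given long pairs are all edges with probability at most $(2k/N)^l$. The endpoint of a path counted by $n_r(i)$ meets at least $T'=T-2k$ long edges outside the path. Summing over the lattice or long choice at each step, and over these further edges, gives
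\[
\mathbb En_r(i)\le(4k)^r\frac{(2k)^{T'}}{T'!}=(4k)^rN^{-\delta+o(1)} .
\]
Let $r_0=\lfloor\delta\log N/(2\log(4k))\rfloor$. The expected number of such paths of length at most $r_0$ is $o(1)$. The longer paths contribute $o((8k\hat c)^{r_0})$ to the expectation of the right side of \eqref{eq:paths}. By Markov's inequality, whp all but $o(N)$ vertices of $U$ satisfy
\[
f_i\le(8k\hat c)^{r_0}=N^{-\Omega(\log\log N)} .\qedhere
\]
\end{proof}

Theorem \ref{th:sparse} includes the choice $u=1.1u^*$ used in the simulations of \cite{PBB}.

\section{NUMERICAL VALUES AND APPLICATION}\label{sec:app}

\subsection{Size of the Band}

The table evaluates the formulas of Theorems \ref{th:threshold} and \ref{th:modes}. Its last column is the exponent $\omega=1-\kappa/\kappa_*$ for an even split.

\begin{center}
\begin{tabular}{cccc}
$\kappa$ & $\rho$ & band & $\omega$\\ \hline
$\downarrow1$ & $2.718$ & $(0.198,\,0.802)$ & $0.614$\\
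$1.5$ & $2.360$ & $(0.274,\,0.726)$ & $0.421$\\
$2$ & $2.156$ & $(0.347,\,0.653)$ & $0.227$\\
$2.5$ & $2.020$ & $(0.444,\,0.556)$ & $0.034$
\end{tabular}
\end{center}

These are limiting values. Several error terms decay only as powers of $\log N$, so the results do not contradict the simulations of \cite{PBB} with $100$ agents.

\subsection{Application to Division of Labor Games}

In the game of \cite{PBB} the mean reward is
\[
\mathcal R(y)=\pi_{11}y^2+2\pi_{12}y(1-y)+\pi_{22}(1-y)^2 .
\]
Suppose it has a strict maximum at $y^*\in(0,1)$. The loss at allocation $y$ is then $C_\pi(y-y^*)^2$, where $C_\pi=2\pi_{12}-\pi_{11}-\pi_{22}>0$.

\begin{corollary}
Suppose Assumption \ref{as:ER} holds and $y^*\in(1-y_\kappa,y_\kappa)$. Let a controller that knows the graph and the payoffs choose $u\le u_{\lambda_2}$ and $\beta$. Suppose $\beta$ is applied with an additive error, common to all agents, whose conditional density is at most $N^\tau$ for a fixed $\tau<1/2$. Then whp every resulting equilibrium loses at least
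\[
C_\pi\big(y_\kappa-\max\{y^*,1-y^*\}\big)^2-o(1).
\]
\end{corollary}

\begin{proof}
For every sufficiently small $\epsilon>0$, the applied bias lies in $[-N^{-1/2+\epsilon},N^{-1/2+\epsilon}]$ with probability at most $2N^{\tau-1/2+\epsilon}=o(1)$. Apply Theorem \ref{th:threshold}.i.
\end{proof}

Theorem \ref{th:sparse} constrains the adaptive law of \cite{PBB} even without noise. Applied once per game, that law changes $b$ by a gain $\eta_0$ times the allocation error, and only when the error exceeds $1/N$. If $\eta_0\ge N^{-C}$ for a constant $C$, each nonzero update is longer than the window in Theorem \ref{th:sparse}. Consider two consecutive games played to equilibrium under the conditions of that theorem. Whp, either the bias is unchanged between them or at least one of them is almost unanimous.

\section{CONCLUSION}\label{sec:conc}

We showed that connectivity does not suffice for robust allocation by a common bias in the one-mode dissensus regime. On large Erd\H{o}s--R\'enyi networks, all targets become robustly reachable at mean degree $\log N/(2\log2-1)$. Between the connectivity threshold and this density, we computed the excluded band and the exponent of the number of unstable modes needed to enter it. On Watts--Strogatz and Barab\'asi--Albert networks with fixed parameters, intermediate allocations in this regime require a superpolynomially small bias.

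We make no claim inside the excluded windows of bias, where agents may still change tasks one at a time. It remains open whether the exponent $1/2$ in Theorem \ref{th:threshold} is optimal, and what the response is for $\theta>1/2$ at small bias.

\begin{thebibliography}{99}

\bibitem{NOD} A.~Bizyaeva, A.~Franci, and N.~E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Automat. Control}, vol.~68, pp. 1415--1430, 2023.

\bibitem{PBB} T.~M. Paine, A.~Bizyaeva, and M.~R. Benjamin, ``Adaptive bias for dissensus in nonlinear opinion dynamics with application to evolutionary division of labor games,'' arXiv:2409.13964, 2024.

\bibitem{OT} S.~O'Rourke and B.~Touri, ``On a conjecture of Godsil concerning controllable random graphs,'' \emph{SIAM J. Control Optim.}, vol.~54, 2016.

\bibitem{Switch} A.~Bizyaeva, G.~Amorim, M.~Santos, A.~Franci, and N.~E. Leonard, ``Switching transformations for decentralized control of opinion patterns in signed networks: Application to dynamic task allocation,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp. 3463--3468, 2022.

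\bibitem{TPB} V.~Thota, T.~Paine, and A.~Bizyaeva, ``Tunable spatial task allocation with application to maritime swarms,'' arXiv:2610.39018, 2026.

\bibitem{XBJ} Y.~Xing, A.~Bizyaeva, and K.~H. Johansson, ``Behavior of nonlinear opinion dynamics over large networks,'' arXiv:2609.14086, 2026.

\bibitem{Graphon} ``Nonlinear opinion dynamics over graphons,'' arXiv:2612.16030, 2026.

\bibitem{TY} K.~Tikhomirov and P.~Youssef, ``Outliers in spectrum of sparse Wigner matrices,'' \emph{Random Structures Algorithms}, vol.~58, 2021.

\bibitem{ADK1} J.~Alt, R.~Ducatez, and A.~Knowles, ``Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs,'' \emph{Ann. Probab.}, vol.~49, 2021. arXiv:1905.03243.

\bibitem{ADK2} J.~Alt, R.~Ducatez, and A.~Knowles, ``Delocalization transition for critical Erd\H{o}s--R\'enyi graphs,'' \emph{Comm. Math. Phys.}, vol.~388, 2021. arXiv:2005.14180.

\bibitem{GDOM} A.~V. Goltsev, S.~N. Dorogovtsev, J.~G. Oliveira, and J.~F.~F. Mendes, ``Localization and spreading of diseases in complex networks,'' \emph{Phys. Rev. Lett.}, vol.~109, 128702, 2012.

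\bibitem{GH} S.~Geman and C.-R. Hwang, ``A chaos hypothesis for some large systems of random equations,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~60, 1982.

\bibitem{Hachem} W.~Hachem, ``Approximate message passing for sparse matrices with application to the equilibria of large ecological Lotka--Volterra systems,'' arXiv:2302.09847, 2023.

\bibitem{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles, ``Spectral radii of sparse random matrices,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~56, 2020.

\bibitem{WS} D.~J. Watts and S.~H. Strogatz, ``Collective dynamics of `small-world' networks,'' \emph{Nature}, vol.~393, pp. 440--442, 1998.

\bibitem{BR} B.~Bollob\'as and O.~Riordan, ``The diameter of a scale-free random graph,'' \emph{Combinatorica}, vol.~24, 2004.

\bibitem{BLM} M.~Bayati, M.~Lelarge, and A.~Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.}, vol.~25, 2015.

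\bibitem{RS} M.~Raab and A.~Steger, ``Balls into bins: A simple and tight analysis,'' in \emph{Proc. RANDOM}, 1998.

\bibitem{FFF} A.~Flaxman, A.~Frieze, and T.~Fenner, ``High degree vertices and eigenvalues in the preferential attachment graph,'' \emph{Internet Math.}, vol.~2, 2005.

\end{thebibliography}
\end{document}
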